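# The Conditioning-Free Rate of Temporal Difference Learning on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study averaged TD(0) with linear features, run on $n$ consecutive transitions of a Markov chain, and seek error bounds that do not involve the smallest eigenvalue of the feature covariance. Known bounds of this kind decay as $n^{-1/2}$, whereas $n^{-1}$ is attainable from independent transitions. We prove that, in any fixed dimension $d\ge2$, the exact rate on a trajectory is $n^{-2/3}$. The upper bound needs no projection or realizability. The lower bound holds on a two-state chain, for every nonincreasing step size schedule in $[0,1]$ and every fixed weighted average of the iterates. The upper bound follows from a dimension-free comparison with ridge-regularized LSTD. In kernel models, this comparison shows that TD(0) attains the minimax rate when that rate is no faster than $n^{-2/3}$, and otherwise saturates at $n^{-2/3}$.

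## 1 INTRODUCTION

Temporal difference learning (Sutton, 1988) is the basic method for estimating a value function from a stream of experience. It uses each transition once and stores only its parameter vector. It is often run with large, redundant feature sets, whose covariance matrix is nearly singular. Guarantees that depend on the smallest eigenvalue of this matrix then say little, and in kernel models they say nothing.

Bounds that avoid this eigenvalue are called *robust*. For least squares regression, averaged stochastic gradient descent has a robust rate of $n^{-1}$ (Bach and Moulines, 2013). Lakshminarayanan and Szepesvári (2018) asked how far this extends to other linear recursions, TD in particular. Kobeissi and Berthier (2026) recently proved it for TD(0) with independent transitions. TD(0), however, is designed to run along a trajectory. To our knowledge, the best robust rate there is still the $n^{-1/2}$ of Bhandari et al. (2018), up to logarithms.

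In this paper, we determine the robust rate on a trajectory. We show that TD(0) with step size $\eta$ obeys the bias-variance bound of ridge-regularized least squares TD (LSTD) at penalty $\lambda=1/(\eta n)$, plus a term of order $\eta^2$ caused by dependence between transitions. Balancing $\eta^2$ against the ridge bias $1/(\eta n)$ gives $n^{-2/3}$. An exactly solvable example shows that both terms are needed.

**Summary of Contributions.** Write $H$ for the effective horizon, $R$ for the norm of the TD fixed point, and $\sigma$ for a bound on the TD error at that point.

- We bound the risk of averaged TD(0) by a ridge benchmark plus two explicit remainders. The bound has a universal constant and holds in any dimension (Theorem 1).
- In dimension $d$, for bounded mixing time, this gives risk $O\big((H^2R^2\sigma/n)^{2/3}+H^2(R^2+\sigma^2)d/n\big)$ (Corollary 1).
- We prove a lower bound that matches the leading term in $n$, $H$, $R$ and $\sigma$ (Theorem 2).
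- For covariance eigenvalues decaying as $i^{-\alpha}$, we show that TD(0) attains the minimax rate $n^{-\alpha/(\alpha+1)}$ in the worst case exactly when $\alpha\le2$. Skipping transitions recovers that rate for every $\alpha$, up to a logarithm (Corollaries 2 and 3).

**Related Work.** Tsitsiklis and Van Roy (1997) proved that linear TD converges. Bhandari et al. (2018) gave a robust $n^{-1/2}$ rate and a conditioning-dependent $n^{-1}$ rate, using projections in the Markov case. Lee and Orabona (2026) obtain both kinds of rate without projections, from one step size schedule. Other conditioning-dependent bounds for Markov data appear in Srikant and Ying (2019), Mou et al. (2024) and Samsonov et al. (2024).

Constant step sizes are known to cause an asymptotic bias under Markov sampling (Nagaraj et al., 2020; Huo et al., 2023). That bias is the source of our $\eta^2$ term. For a fixed problem it disappears when the step size decays. Our lower bound shows that it does not disappear quickly enough uniformly over problems. Skipping samples is a known remedy for dependence (Nagaraj et al., 2020; Samsonov et al., 2024).

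In kernel models, Duan et al. (2024) proved that ridge LSTD is minimax optimal, and Duan and Wainwright (2022) treated single trajectories. For online kernel TD, Berthier et al. (2022) gave rates under source conditions. These are $n^{-1/2}$, up to logarithms, when the value function is only assumed to lie in the kernel space.

The calibration of the ridge penalty to the reciprocal of elapsed time comes from least squares, where Ali et al. (2019) used it to compare risks eigenvalue by eigenvalue; see also Dieuleveut and Bach (2016) and Neu and Rosasco (2018). The TD matrix need not be symmetric or commute with the covariance, so we use an energy estimate instead. Separating the initial condition from the noise, and bounding the covariance of the iterates, follows the independent-sample analyses of Bach and Moulines (2013) and Kobeissi and Berthier (2026).

**Outline.** Section 2 sets up the problem. Section 3 compares ridge LSTD with the mean dynamics of TD, and Section 4 controls the Markov noise. Sections 5 and 6 give the upper and lower bounds, and Section 7 discusses their scope. Two supporting proofs are in the supplement.

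## 2 PRELIMINARIES

### 2.1 Policy Evaluation, TD(0), and Ridge LSTD

Consider a Markov reward process with discount $\gamma\in[0,1)$, and set $H=1/(1-\gamma)$. The features $\phi(s)$ lie in $\mathbb R^d$ or in a separable Hilbert space, with norm $|\phi(s)|\le1$.

We observe transitions $Z_t=(s_t,r_t,s_t')$ for $t=0,\dots,n-1$, where $n\ge2$. We assume that $(Z_t)$ is a stationary Markov chain, and that $s_t$ and $s_t'$ have the same law. The main case is a *trajectory*, where $s_t'=s_{t+1}$. Independent transitions are also covered. Write
$$x_t=\phi(s_t),\qquad y_t=\phi(s_t)-\gamma\phi(s_t'),\qquad \Sigma=\mathbb E[x_tx_t^\top],\qquad A=\mathbb E[x_ty_t^\top].$$

Let $\theta^*$ solve $A\theta^*=\mathbb E[r_tx_t]$. A solution always exists in finite dimension, and otherwise we assume that one does. Let $\xi_t=r_t-y_t^\top\theta^*$, so that $\mathbb E[x_t\xi_t]=0$. We assume
$$|\theta^*|\le R,\qquad |\xi_t|\le\sigma .$$
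For rewards in $[-1,1]$ one may take $\sigma=1+2R$. With $|w|_\Sigma^2=w^\top\Sigma w$, the risk of an estimator is
$$\mathrm{Risk}(\hat\theta)=\mathbb E|\hat\theta-\theta^*|_\Sigma^2 .$$
This is the mean squared error of the fitted values under the stationary law.

Averaged TD(0) is defined by $\theta_0=0$ and
$$\theta_{t+1}=\theta_t+\eta\,x_t(r_t-y_t^\top\theta_t),\qquad \bar\theta=\frac1n\sum_{t<n}\theta_t. \tag{1}$$
Ridge LSTD is $\hat\theta(\lambda)=(\hat A+\lambda I)^{-1}n^{-1}\sum_t r_tx_t$, where $\hat A=n^{-1}\sum_tx_ty_t^\top$.

Since $\phi(s_t)$ and $\phi(s_t')$ both have second moment $\Sigma\preceq I$, Cauchy–Schwarz gives
$$w^\top Aw\ge|w|_\Sigma^2/H,\qquad |Aw|\le2|w|_\Sigma,\qquad |A^\top w|\le2|w|_\Sigma. \tag{2}$$

Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable, and $C$ is a universal constant that may change from line to line.

### 2.2 Mixing

Extend $(Z_t)$ stationarily to negative times, and let $\mathcal F_t$ be its history through time $t$. Let $P$ be its kernel and $\pi$ its stationary law. Put $\psi(0)=1$, and $\psi(j)=\sup_z\mathrm{TV}(P^j(z,\cdot),\pi)$ for $j\ge1$.

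We make the usual assumption that $t_{\rm mix}=\min\{j:\psi(j)\le1/4\}$ is finite. For a trajectory, $t_{\rm mix}$ exceeds the mixing time of the states by at most one. The function $\psi$ is nonincreasing, and submultiplicativity gives $\psi(j)\le2^{-\lfloor j/t_{\rm mix}\rfloor}$. Define
$$\kappa=\sum_{j\ge1}\sqrt{\psi(j)},\qquad \tau=1+\kappa,\qquad k=\min\{j\ge1:\psi(j)\le n^{-2}\}.$$
Then $\tau\le4t_{\rm mix}\le4k$ and $k\le t_{\rm mix}\lceil2\log_2n\rceil$. Independent transitions have $\kappa=0$ and $\tau=k=1$.

**Lemma 1.** *(a) Let $g$ be a bounded vector-valued function, and let $g_j=P^jg-\pi g$ for $j\ge0$. Then*
$$\sup|g_j|\le2\psi(j)\sup|g|,\qquad \mathbb E|g_j(Z_0)|^2\le4\psi(j)\,\mathbb E|g(Z_0)|^2 .$$
*(b) Let $W$ be $\mathcal F_{t-k}$-measurable. Suppose $f(w,Z_t,Z_{t+1},\dots)$ takes values in an interval of length $\ell(w)$, and has mean $\bar f(w)$ for fixed $w$. Then*
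$$\big|\mathbb E[f(W,Z_t,Z_{t+1},\dots)\mid\mathcal F_{t-k}]-\bar f(W)\big|\le\psi(k)\,\ell(W).$$

*Proof.* The variation measure $|P^j(z,\cdot)-\pi|$ has mass at most $2\psi(j)$, which gives the first bound. It is also dominated by $P^j(z,\cdot)+\pi$, so Cauchy–Schwarz gives $|g_j(z)|^2\le2\psi(j)(P^j|g|^2(z)+\pi|g|^2)$. Integrating over $z\sim\pi$ proves (a). For (b), the conditional and unconditional laws of $(Z_t,Z_{t+1},\dots)$ are within $\psi(k)$ in total variation, by the Markov property. ∎

### 2.3 The Noise Level

Let $\nu^2$ be the smallest constant such that, for all deterministic vectors $u_t$,
$$\mathbb E\Big(\sum_t u_t^\top x_t\xi_t\Big)^2\le\nu^2\sum_t|u_t|_\Sigma^2 . \tag{3}$$
By Lemma 1(a), the covariance of the terms at times $t$ and $t+j$ is at most $2\sqrt{\psi(j)}\,\sigma^2|u_t|_\Sigma|u_{t+j}|_\Sigma$. Hence
$$\nu^2\le(1+4\kappa)\sigma^2\le4\tau\sigma^2 .$$
The terms are uncorrelated for independent transitions. They are also uncorrelated on a trajectory whose true value function is $\phi^\top\theta^*$ (the *realizable* case). In both cases $\nu^2\le\sup_s\mathbb E[\xi_t^2\mid s_t=s]$, with no mixing factor.

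## 3 BASIC COMPARISONS

### 3.1 The Ridge Benchmark

For $\lambda>0$, set $\varepsilon=H\lambda$, and define a pair of dual norms and an effective dimension:
$$|w|_\varepsilon^2=w^\top(\Sigma+\varepsilon I)w,\qquad |f|_*^2=f^\top(\Sigma+\varepsilon I)^{-1}f,\qquad \mathcal N(\varepsilon)=\mathrm{tr}[\Sigma(\Sigma+\varepsilon I)^{-1}].$$
The ridge error is $\hat\theta(\lambda)-\theta^*=(\hat A+\lambda I)^{-1}\hat f$, where $\hat f=n^{-1}\sum_tx_t\xi_t-\lambda\theta^*$. Replacing $\hat A$ by $A$ leads to our benchmark.

**Lemma 2.** *For every $f$, we have $|(A+\lambda I)^{-1}f|_\varepsilon\le H|f|_*$. Consequently,*
$$\mathbb E|(A+\lambda I)^{-1}\hat f|_\Sigma^2\le\mathcal B(\lambda):=H\lambda R^2+\frac{H^2\nu^2\mathcal N(H\lambda)}{n}.$$

*Proof.* If $(A+\lambda I)w=f$, then (2) gives $|w|_\varepsilon^2/H\le w^\top f\le|w|_\varepsilon|f|_*$. Applying (3) along each eigenvector of $\Sigma$ gives $\mathbb E|\hat f|_*^2\le\lambda^2R^2/\varepsilon+\nu^2\mathcal N(\varepsilon)/n$. ∎

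**Remark 1.** This is the bias-variance tradeoff behind the minimax rates for ridge LSTD in Duan et al. (2024). We use $\mathcal B$ only as a point of comparison, and need no result about $\hat\theta(\lambda)$ itself.

### 3.2 The Mean Dynamics

From now on we set
$$\lambda=\frac1{\eta n},\qquad \varepsilon=\frac H{\eta n},\qquad B=I-\eta A .$$
The next lemma says that $n$ steps of the mean TD recursion satisfy the resolvent bound of Lemma 2, up to a constant, even when the input changes over time.

**Lemma 3.** *Let $\eta\le1/(8H)$, and let $w_{t+1}=Bw_t+\eta f_t$ for $0\le t<n$. Then*
$$\sum_{t<n}|w_t|_\varepsilon^2\le\frac{6H}{\eta}|w_0|^2+22H^2\sum_{t<n}|f_t|_*^2 .$$
*The same holds with $B^\top$ in place of $B$.*

*Proof.* In either case, (2) gives
$$|w_{t+1}|^2\le|w_t|^2-\Big(\frac{2\eta}H-8\eta^2\Big)|w_t|_\Sigma^2+2\eta|w_t|_\varepsilon|f_t|_*+2\eta^2|f_t|^2 .$$
Since $8\eta^2\le\eta/H$ and $\eta\varepsilon/H=1/n$, the first two terms sum to at most $(1+1/n)|w_t|^2-(\eta/H)|w_t|_\varepsilon^2$. The third is at most $\frac{\eta}{2H}|w_t|_\varepsilon^2+2\eta H|f_t|_*^2$. The fourth is at most $2\eta^2(1+\varepsilon)|f_t|_*^2\le2\eta H|f_t|_*^2$. Therefore
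$$|w_{t+1}|^2+\frac\eta{2H}|w_t|_\varepsilon^2\le\Big(1+\frac1n\Big)|w_t|^2+4\eta H|f_t|_*^2 .$$
Multiply by $(1+1/n)^{-(t+1)}\in[1/\mathrm e,1]$ and sum over $t<n$. The claim follows from $2\mathrm e\le6$ and $8\mathrm e\le22$. ∎

## 4 MARKOV NOISE

We assume from here on that $\eta Hk\le c$, for a sufficiently small universal constant $c\le1/8$. In particular, $\varepsilon\ge1/n\ge\psi(k)$.

The error $e_t=\theta_t-\theta^*$ satisfies
$$e_{t+1}=e_t+\eta x_t\delta_t,\qquad \delta_t=\xi_t-y_t^\top e_t . \tag{4}$$
We study (4) from an arbitrary deterministic $e_0$, with the convention that $e_t=e_0$ and $\delta_t=0$ for $t<0$. Sums over $t<n$ start at $t=0$. The recursion can also be written as
$$e_{t+1}=Be_t+\eta(x_t\xi_t+\zeta_t),\qquad \zeta_t=(A-x_ty_t^\top)e_t . \tag{5}$$

### 4.1 A Coarse Bound

Our first estimate uses the standard device of comparing $e_t$ with $e_{t-k}$ (Bhandari et al., 2018; Srikant and Ying, 2019). It is proved in the supplement.

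**Lemma 4.** *The recursion (4) satisfies*
$$\max_{t\le n}\mathbb E|e_t|^2\le C(|e_0|^2+\eta^2kn\sigma^2),$$
$$\sum_{t<n}\mathbb E|e_t|_\Sigma^2\le C\Big(\frac{H|e_0|^2}\eta+\eta Hkn\sigma^2\Big),\qquad \sum_{t<n}\mathbb E\delta_t^2\le C\Big(\frac{H|e_0|^2}\eta+n\sigma^2\Big).$$

With Jensen's inequality, this gives a risk of order $1/(\eta n)+\eta k$, and hence the known $n^{-1/2}$ rate up to a logarithm. To improve it, we must show that most of the noise cancels in the average.

### 4.2 Decoupling

For the rest of this section, let $e_0=0$. The norm of $e_t$ may be large in high dimension, so we track only its largest directional second moment. Set
$$m=\max_{t\le n}\ \sup_{|u|=1}\|u^\top e_t\|,\qquad v=m+\eta k\sigma .$$
For a bounded vector-valued function $g$ of the transitions, write $[g]^2=\mathbb E|g|^2+\varepsilon\sup|g|^2$. The next lemma, also proved in the supplement, lets us treat $e_t$ as a fixed vector of length $v$.

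**Lemma 5.** *For every bounded $g$ and every $t<n$,*
$$\|g(Z_t)^\top e_t\|\le Cv[g],\qquad \big\|\,|g(Z_t)|\,\eta\delta_t\big\|\le Cv[g]/k .$$

### 4.3 Fluctuation and Drift

We split $\zeta_t$ into a drift and a fluctuation:
$$b_t=\mathbb E[\zeta_t\mid\mathcal F_{t-2k}],\qquad \tilde\zeta_t=\zeta_t-b_t .$$
The fluctuation behaves like the additive noise in (3). The drift has size $\eta\kappa\sigma$ in the dual norm, with no factor of dimension.

**Lemma 6.** *(a) For all deterministic $u_t$,*
$$\mathbb E\Big(\sum_{t<n}u_t^\top\tilde\zeta_t\Big)^2\le C\tau v^2\sum_{t<n}|u_t|_\varepsilon^2 .$$
*(b) We have $\sum_{t<n}\mathbb E|b_t|_*^2\le Cn(\eta\kappa\sigma)^2$.*

*Proof.* Fix $u$. Let $g(Z_t)=-(u^\top x_t)y_t$ and $g_j=P^jg-\pi g$, so that $u^\top\zeta_t=g_0(Z_t)^\top e_t$. Since $[g]\le2|u|_\varepsilon$, Lemma 1(a) gives
$$[g_j]\le4\sqrt{\psi(j)}\,|u|_\varepsilon,\qquad \sup|g_j|\le4\psi(j)|u| . \tag{6}$$
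Write $e_t=e_{t-j}+\eta\sum_{i=1}^jx_{t-i}\delta_{t-i}$. The $i$th summand is $\mathcal F_{t-i}$-measurable, so the tower property gives
$$\mathbb E[u^\top\zeta_t\mid\mathcal F_{t-j}]=g_j(Z_{t-j})^\top e_{t-j}+\eta\sum_{i=1}^j\mathbb E\big[g_i(Z_{t-i})^\top x_{t-i}\delta_{t-i}\mid\mathcal F_{t-j}\big]. \tag{7}$$

For part (a), apply Lemma 5 and (6) to each term of (7). We obtain $\|u^\top\zeta_t\|\le Cv|u|_\varepsilon$, and
$$\big\|\mathbb E[u^\top\zeta_t\mid\mathcal F_{t-j}]\big\|\le Cv|u|_\varepsilon\,a_j,\qquad a_j=\sqrt{\psi(j)}+\kappa/k .$$
For $j<2k$, both bounds also hold for $\tilde\zeta_t$, because subtracting the conditional mean given $\mathcal F_{t-2k}$ is an orthogonal projection. For $j\ge2k$, we have $\mathbb E[\tilde\zeta_t\mid\mathcal F_{t-j}]=0$. Since $\tilde\zeta_{t-j}$ is $\mathcal F_{t-j}$-measurable,
$$\big|\mathbb E[(u_{t-j}^\top\tilde\zeta_{t-j})(u_t^\top\tilde\zeta_t)]\big|\le Cv^2|u_{t-j}|_\varepsilon|u_t|_\varepsilon\,a_j\mathbf 1\{j<2k\}.$$
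Summing over $t$ and $j$, and using $\sum_{0\le j<2k}a_j\le\tau+2\kappa\le3\tau$, proves (a).

For part (b), take $j=k$ in (7) and condition on $\mathcal G=\mathcal F_{t-2k}$. For $i\le k$, Lemma 1(b) and $\psi(k)\le\varepsilon$ give $\mathbb E[|g_i(Z_{t-i})|^2\mid\mathcal G]\le[g_i]^2$. Conditional Cauchy–Schwarz and (6) then yield
$$|u^\top b_t|\le4|u|_\varepsilon\Big\{\frac{\psi(k)}{\sqrt\varepsilon}\,\mathbb E\big[|e_{t-k}|\mid\mathcal G\big]+\eta\sum_{i=1}^k\sqrt{\psi(i)}\;\mathbb E[\delta_{t-i}^2\mid\mathcal G]^{1/2}\Big\}.$$
The expression in braces does not depend on $u$. Taking a supremum over a countable dense set of $u$ therefore bounds $|b_t|_*$ by four times that expression.

By Lemma 4, $\mathbb E|e_{t-k}|^2/\varepsilon\le C\eta^3kn^2\sigma^2/H\le C(\eta n\sigma)^2$. Also $\psi(k)\le\kappa\sqrt{\psi(k)}\le\kappa/n$. Hence
$$\big\|\,|b_t|_*\big\|\le C\eta\kappa\sigma+4\eta\sum_{i=1}^k\sqrt{\psi(i)}\,\|\delta_{t-i}\| .$$
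Minkowski's inequality in $t$, together with $\sum_{t<n}\|\delta_t\|^2\le Cn\sigma^2$ from Lemma 4, proves (b). ∎

## 5 RISK BOUNDS

### 5.1 Comparison with Ridge

**Theorem 1.** *There are universal constants $c,C>0$ such that, whenever $\eta Hk\le c$, averaged TD(0) satisfies*
$$\mathrm{Risk}(\bar\theta)\le C\Big[\mathcal B(\lambda)+(H\kappa\sigma\eta)^2+\Delta\cdot\frac{H^2\tau\sigma^2\mathcal N(H\lambda)}n\Big],$$
*where $\lambda=1/(\eta n)$ and $\Delta=\eta Hk+H\kappa^2\eta^3n$.*

*Proof.* By linearity, $\theta_t-\theta^*$ is the sum of two solutions of (4). The first starts at $-\theta^*$ and has $\xi_t\equiv0$. By Lemma 4 with $\sigma=0$ and Jensen's inequality, its time average contributes at most $CHR^2/(\eta n)=CH\lambda R^2$ to the risk. It remains to treat the second solution, which starts at $e_0=0$.

We first bound $v$. For a unit vector $u$, equation (5) gives
$$u^\top e_t=\eta\sum_{j<t}u_j^\top(x_j\xi_j+\tilde\zeta_j+b_j),\qquad u_j=(B^\top)^{t-1-j}u .$$
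Lemma 3 with zero input gives $\sum_j|u_j|_\varepsilon^2\le6H/\eta$. We bound the three sums by (3), by Lemma 6(a), and by Cauchy–Schwarz with Lemma 6(b), respectively. Using $\nu^2\le4\tau\sigma^2$ and $v\le m+\sigma$, we get
$$m^2\le C\eta H\big(\nu^2+\tau v^2+n(\eta\kappa\sigma)^2\big)\le C\eta H\tau(\sigma^2+m^2)+CH\kappa^2\eta^3n\sigma^2 .$$
Since $m$ is finite and $\eta H\tau\le4c$, the term in $m^2$ can be absorbed on the left for small $c$. As $(\eta k)^2\le\eta Hk$, this gives
$$v^2\le C\sigma^2\Delta . \tag{8}$$

Now use (5) to write $e_t=e_t'+e_t''$, where $e_0'=e_0''=0$ and
$$e'_{t+1}=Be'_t+\eta b_t,\qquad e''_{t+1}=Be''_t+\eta(x_t\xi_t+\tilde\zeta_t).$$
Let bars denote averages over $t<n$. Applying Lemma 3 to each realization of $e'$, and then Lemma 6(b), gives
$$\mathbb E|\bar e'|_\Sigma^2\le\frac{22H^2}n\sum_{t<n}\mathbb E|b_t|_*^2\le C(H\kappa\sigma\eta)^2 .$$

For $e''$ and any fixed $u$, exchanging the order of summation gives
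$$u^\top\bar e''=\frac1n\sum_{j<n}w_{n-1-j}^\top(x_j\xi_j+\tilde\zeta_j),\qquad w_l=\eta\sum_{i<l}(B^\top)^iu .$$
Here $w_0=0$ and $w_{l+1}=B^\top w_l+\eta u$, so Lemma 3 gives $\sum_{l<n}|w_l|_\varepsilon^2\le22H^2n|u|_*^2$. By (3) and Lemma 6(a),
$$\mathbb E(u^\top\bar e'')^2\le C(\nu^2+\tau v^2)H^2|u|_*^2/n .$$
Let $(\mu_i,q_i)$ be the eigenpairs of $\Sigma$, and sum this bound over $u=\sqrt{\mu_i}\,q_i$. The result is
$$\mathbb E|\bar e''|_\Sigma^2\le C(\nu^2+\tau v^2)H^2\mathcal N(\varepsilon)/n .$$
Substituting (8) completes the proof. ∎

**Remark 2.** For independent transitions, the theorem gives $\mathrm{Risk}(\bar\theta)\le C[H\lambda R^2+H^2\sigma^2\mathcal N(H\lambda)/n]$ for every $\eta\le c/H$. This contains a robust $n^{-1}$ rate, as in Kobeissi and Berthier (2026), and also covers infinite dimension.

### 5.2 Rates in Finite Dimension

**Corollary 1.** *In dimension $d$, with $R,\sigma,\kappa>0$, let $\eta=(R^2/(H\kappa^2\sigma^2n))^{1/3}$. Once $n$ is large enough that $\eta Hk\le c$,*
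$$\mathrm{Risk}(\bar\theta)\le C\Big[\Big(\frac{H^2R^2\sigma\kappa}n\Big)^{2/3}+\frac{H^2\tau(R^2+\sigma^2)d}n\Big].$$

*Proof.* With this step size, $H\lambda R^2$ and $(H\kappa\sigma\eta)^2$ both equal the first term. For the rest, use $\mathcal N\le d$, $\nu^2\le4\tau\sigma^2$ and $\Delta\le c+R^2/\sigma^2$. ∎

**Remark 3.** Neither the bound nor the required sample size involves the spectrum of $\Sigma$. The same proof works with $\kappa$ replaced by an upper bound, such as $4t_{\rm mix}$. The choice $\eta=n^{-1/3}$ uses no problem parameters and also gives a robust $O(n^{-2/3})$ rate.

### 5.3 Rates in Kernel Models

Suppose that, for some $\alpha\ge1$,
$$\mathcal N(\varepsilon)\le Q\varepsilon^{-1/\alpha}\quad\text{for all }0<\varepsilon\le1 . \tag{9}$$
This always holds with $\alpha=Q=1$. For $\alpha>1$, it holds when $\mu_i=O(i^{-\alpha})$. The minimax rate under such eigenvalue decay is $n^{-\alpha/(\alpha+1)}$ (Duan et al., 2024). The lower bound already applies to regression (Caponnetto and De Vito, 2007), which is the case of a trajectory with independent states and $\gamma=0$.

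**Corollary 2.** *Assume (9).*

*(a) With $\eta=n^{-1/(1+\min\{\alpha,2\})}$, we have $\mathrm{Risk}(\bar\theta)=O\big(n^{-\min\{\alpha/(\alpha+1),\,2/3\}}\big)$.*

*(b) If $\alpha<2$ and $R,\nu>0$, then for all large $n$ a suitable $\eta$ gives*
$$\mathrm{Risk}(\bar\theta)\le C\,R^{2/(\alpha+1)}\Big(\frac{QH^2\nu^2}n\Big)^{\alpha/(\alpha+1)},$$
*with $C$ universal.*

*Proof.* For (a), we may assume $\alpha\le2$, since (9) for a larger exponent implies (9) for $\alpha=2$. Then $\eta Hk\to0$ and $\eta^3n\le1$, so $\Delta$ is bounded. Each of $\lambda$, $\mathcal N(H\lambda)/n$ and $\eta^2$ is $O(n^{-\alpha/(\alpha+1)})$.

For (b), choose $\eta$ so that $H\lambda=(QH^2\nu^2/(R^2n))^{\alpha/(\alpha+1)}$. Then $\mathcal B(\lambda)$ is at most twice the displayed rate. Since $\eta$ is of order $n^{-1/(\alpha+1)}$ and $\alpha<2$, we have $\Delta\to0$ and $\eta^2=o(n^{-\alpha/(\alpha+1)})$. Both remainders in Theorem 1 are therefore negligible. ∎

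**Remark 4.** Part (b) matches the tuned ridge benchmark in every parameter. In the realizable case, the mixing time affects only how large $n$ must be.

### 5.4 Skipping Transitions

**Corollary 3.** *Keep every $q$th transition, where $q=t_{\rm mix}\lceil2\log_2n\rceil$. Run (1) on $n'=\lfloor n/q\rfloor\ge2$ of these, with $\eta\le c/H$. Then, for $\lambda=1/(\eta n')$,*
$$\mathrm{Risk}(\bar\theta)\le C\big[H\lambda R^2+H^2\sigma^2\mathcal N(H\lambda)/n'+\sigma^2/n^2\big].$$

*Proof.* The thinned chain has mixing coefficients $\psi(qj)\le n^{-2j}$. It therefore has $k=1$, $\kappa\le2/n$, $\tau\le2$ and $\Delta\le C$. Apply Theorem 1. ∎

Taking $\eta=c/H$ gives risk $CH^2(R^2+\sigma^2d)/n'$ in dimension $d$. Under (9), taking $\eta=(n')^{-1/(\alpha+1)}$ gives the rate $(n')^{-\alpha/(\alpha+1)}$ for every $\alpha$.

## 6 A MATCHING LOWER BOUND

We now allow deterministic step sizes $\eta_0,\dots,\eta_{n-1}\in[0,1]$ in (1), subject to
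$$\eta_t\le K\eta_{t-1}\quad\text{for }1\le t<n, \tag{10}$$
for some $K\ge1$. Nonincreasing schedules have $K=1$, and a linear warm-up has $K=2$. The output may be any average $\hat\theta=\sum_{t=0}^n\omega_t\theta_t$ with deterministic nonnegative weights that sum to one.

### 6.1 A Two-State Example

Let the states $s_t$ be independent and uniform on $\{-1,1\}$. For a parameter $h\in(0,1/8]$, set
$$\phi(s)=\big(s/\sqrt2,\ \sqrt h\big),\qquad r_t=\sigma s_ts_{t+1}+R\sqrt h/H . \tag{11}$$
The value function is the constant $R\sqrt h$. The problem is thus realizable, with $\theta^*=(0,R)$ and $\xi_t=\sigma s_ts_{t+1}$. Transitions are dependent only because consecutive ones share a state, and $t_{\rm mix}=2$, $\kappa=1/\sqrt2$.

Write the error of the fitted values as $\phi(s)^\top(\theta_t-\theta^*)=a_ts-w_t$, and put $p_t=a_ts_t$. Then $p_0=0$ and $w_0=R\sqrt h$.

**Lemma 7.** *In the example (11),*
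$$\mathbb Ep_{t+1}=\frac{\eta_t}2(\sigma+\gamma\,\mathbb Ep_t),\qquad \mathbb Ew_{t+1}=\Big(1-\frac{\eta_th}H\Big)\mathbb Ew_t+\eta_th\,\mathbb Ep_t .$$

*Proof.* Let $\chi_t=s_ts_{t+1}$. This is a uniform sign, independent of $(s_0,\dots,s_t)$ and hence of $(p_t,w_t)$. The TD error is
$$\delta_t=\sigma\chi_t-(1-\gamma\chi_t)p_t+w_t/H .$$
The updates are $a_{t+1}=a_t+\eta_ts_t\delta_t/2$ and $w_{t+1}=w_t-\eta_th\delta_t$. The first of these gives $p_{t+1}=\chi_t(p_t+\eta_t\delta_t/2)$. Taking expectations proves both identities. ∎

Each update correlates the first coordinate with the next state, by an amount of order $\eta_t\sigma$. The second coordinate responds to this correlation as it would to a shift in the reward. When $h$ is small, it moves too slowly to undo that response after the step size has decayed.

### 6.2 The Worst-Case Risk

**Theorem 2.** *Fix $\gamma\in[0,1)$, $R,\sigma>0$ and $n\ge2$. For any step sizes in $[0,1]$ satisfying (10) and any weights $\omega$, there is an $h\in(0,1/8]$ such that, in the example (11),*
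$$\mathrm{Risk}(\hat\theta)\ge\frac1{128}\min\Big\{R^2,\ \Big(\frac{H^2R^2\sigma}{Kn}\Big)^{2/3}\Big\}.$$

*Proof.* Let $W=\sum_t\omega_t\mathbb Ew_t$. The functions $s$ and $1$ are orthonormal under the stationary law, so Jensen's inequality gives $\mathrm{Risk}(\hat\theta)\ge W^2$.

By Lemma 7 and (10), $\mathbb Ep_j\ge\sigma\eta_{j-1}/2\ge\sigma\eta_j/(2K)$ for $1\le j<n$. With $\ell=h/H$, solving the second recursion of Lemma 7 gives
$$\mathbb Ew_t=R\sqrt h\prod_{j<t}(1-\ell\eta_j)+H\sum_{j<t}q_{j,t}\,\mathbb Ep_j,\qquad q_{j,t}=\ell\eta_j\prod_{j<i<t}(1-\ell\eta_i). \tag{12}$$
Every term here is nonnegative.

Let $L_t=\sum_{j<t}\eta_j$, and let $L$ be a median of $L_t$ under $\omega$. The sets $\{t:L_t\le L\}$ and $\{t:L_t\ge L\}$ then each have weight at least $1/2$. Choose
$$h=\frac{H}{2\max\{L,4H\}} .$$
If $L_t\le L$, the first product in (12) is at least $1-\ell L\ge1/2$. Hence
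$$W\ge R\sqrt h/4 . \tag{13}$$
When $L\le4H$, we have $h=1/8$, and (13) gives $W^2\ge R^2/128$.

Suppose instead that $L>4H$, so that $\ell=1/(2L)<1/8$. If $L_t\ge L$, then
$$\sum_{1\le j<t}q_{j,t}=1-\prod_{j<t}(1-\ell\eta_j)-q_{0,t}\ge1-\mathrm e^{-1/2}-\frac18\ge\frac14 .$$
Since $\eta_j\ge q_{j,t}/\ell=2Lq_{j,t}$, equation (12) and Cauchy–Schwarz give, for these $t$,
$$\mathbb Ew_t\ge\frac{H\sigma L}K\sum_{1\le j<t}q_{j,t}^2\ge\frac{H\sigma L}{16Kn}.$$
Thus $W\ge H\sigma L/(32Kn)$. Meanwhile, (13) reads $W^2\ge R^2H/(32L)$. Multiplying the two bounds gives $W^3\ge H^2R^2\sigma/(1024Kn)$. The claim follows because $1024^{2/3}<128$. ∎

**Remark 5.** Fix $d\ge2$ and a bound of at least 2 on $t_{\rm mix}$. For large $n$, Corollary 1 and Theorem 2 show that the best worst-case risk of TD(0), over nonincreasing schedules and averaging weights, is of exact order $(H^2R^2\sigma/n)^{2/3}$. The hard instance depends on $n$ through its small eigenvalue $h$, so this is consistent with the known $n^{-1}$ rates for a fixed instance.

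**Remark 6.** The example satisfies (9) with $Q=2$ for every $\alpha$. The saturation in Corollary 2(a) at $\alpha>2$ is therefore unavoidable over that class.

**Remark 7.** Some condition like (10) is necessary. The schedule $\eta,0,\eta,0,\dots$ makes the updates in the example use independent transitions, and then Remark 2 gives the rate $n^{-1}$.

## 7 DISCUSSION

We have shown that averaged TD(0) on a single trajectory matches the ridge LSTD benchmark down to risk $n^{-2/3}$, and that in the worst case it goes no further. The obstruction is already present when the states are independent coin flips, so fast mixing does not remove it. Skipping transitions does.

Our upper bounds are in expectation and assume a stationary start. The lower bound is sharp in $n$, $H$, $R$ and $\sigma$, but we do not claim that the dependence on the mixing time is sharp. It also does not cover data-dependent step sizes, projections, replay, or extrapolation between runs. Determining the robust rates of those methods, and of TD with eligibility traces, is a natural next step.

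## Supplementary Material

### S.1 Proof of Lemma 4

Write $\tilde e_t=e_{t-k}$ and $D_t=|e_t-\tilde e_t|$, so that $D_t\le\eta\sum_{j=t-k}^{t-1}|\delta_j|$. Define the finite quantities
$$M=\max_{t\le n}\mathbb E|e_t|^2,\qquad S=\sum_{t<n}\mathbb E|\tilde e_t|_\Sigma^2,\qquad U=\sum_{t<n}\mathbb E\delta_t^2 .$$
Cauchy–Schwarz gives $\sum_{t<n}\mathbb ED_t^2\le\eta^2k^2U$. By Lemma 1(b) and $n\psi(k)\le1$,
$$\sum_{t<n}\mathbb E(x_t^\top\tilde e_t)^2\le S+M,\qquad \sum_{t<n}\mathbb E(y_t^\top\tilde e_t)^2\le4(S+M).$$
Since $|\delta_t|\le\sigma+|y_t^\top\tilde e_t|+2D_t$, we have $\sqrt U\le\sigma\sqrt n+2\sqrt{S+M}+2\eta k\sqrt U$. As $\eta k\le1/4$, it follows that
$$U\le8n\sigma^2+32(S+M). \tag{S.1}$$

Next, (4) gives
$$|e_{t+1}|^2\le|e_t|^2+2\eta(x_t^\top e_t)\delta_t+\eta^2\delta_t^2 . \tag{S.2}$$
With $\tilde\delta_t=\xi_t-y_t^\top\tilde e_t$, the middle term satisfies
$$(x_t^\top e_t)\delta_t\le(x_t^\top\tilde e_t)\tilde\delta_t+D_t\big(|\delta_t|+2|x_t^\top\tilde e_t|\big).$$
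Summed over $t<n$, the last term has expectation at most
$$\eta k\sqrt U\big(\sqrt U+2\sqrt{S+M}\big)\le\eta k(2U+S+M).$$
For the first term, Lemma 1(b), the identity $\mathbb E[x_t\xi_t]=0$, and (2) give
$$\mathbb E[(x_t^\top\tilde e_t)\tilde\delta_t]\le-\mathbb E|\tilde e_t|_\Sigma^2/H+2\psi(k)\big(\sigma\sqrt M+2M\big).$$

Sum (S.2) over $t<t'$, for any $t'\le n$, and use (S.1). This yields
$$\mathbb E|e_{t'}|^2+\frac{2\eta}H\sum_{t<t'}\mathbb E|\tilde e_t|_\Sigma^2\le|e_0|^2+C\eta^2k(n\sigma^2+S+M)+4\eta\sigma\sqrt M+8\eta M .$$
The right side does not depend on $t'$, so twice its value bounds $M+2\eta S/H$. We have $\eta^2k\le c\eta/H$, $\eta\le c$, and $4\eta\sigma\sqrt M\le M/8+32\eta^2\sigma^2$. For small $c$, the terms in $M$ and $S$ can therefore be absorbed on the left, leaving
$$M+\eta S/H\le C(|e_0|^2+\eta^2kn\sigma^2).$$
This proves the first claim. The third follows from (S.1), using $H/\eta\ge1$ and $\eta Hk\le1$. The second follows from $\sum_{t<n}\mathbb E|e_t|_\Sigma^2\le2S+2\eta^2k^2U$ and $\eta^2k^2\le\eta Hk$. ∎

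### S.2 Proof of Lemma 5

Recall that $e_0=0$. Both claims are trivial for $t<0$, so let $0\le j\le t<n$.

Let $G$ be any bounded vector-valued function of $(Z_j,Z_{j+1},\dots)$. If $G$ were independent of $e_{j-k}$, then $\mathbb E(G^\top e_{j-k})^2$ would be at most $m^2\mathbb E|G|^2$. Lemma 1(b) therefore gives
$$\mathbb E(G^\top e_{j-k})^2\le m^2\,\mathbb E|G|^2+\psi(k)\,\mathbb E|e_{j-k}|^2\,\sup|G|^2 .$$
By Lemma 4 and $\varepsilon\ge1/n$, we have $\psi(k)\mathbb E|e_{j-k}|^2\le C\eta^2k\sigma^2/n\le C(\eta k\sigma)^2\varepsilon$. Hence
$$\|G^\top e_{j-k}\|\le Cv[G]. \tag{S.3}$$

Now fix $g$, and set $Y=\max_{0\le j\le t}\big\|\,|g(Z_t)|\,\delta_j\big\|$, which is finite. We have
$$|\delta_j|\le\sigma+|y_j^\top e_{j-k}|+2\eta\sum_{i=j-k}^{j-1}|\delta_i| .$$
Multiply by $|g(Z_t)|$, take $L^2$ norms, and apply (S.3) with $G=|g(Z_t)|\,y_j$, for which $[G]\le2[g]$. This gives $Y\le(\sigma+Cv)[g]+2\eta kY$, and so $Y\le C(\sigma+m)[g]$. Since $\eta k(\sigma+m)\le v$, we obtain
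$$\eta kY\le Cv[g],$$
which implies the second claim. For the first, apply (S.3) with $j=t$ and $G=g(Z_t)$:
$$\|g(Z_t)^\top e_t\|\le\|g(Z_t)^\top e_{t-k}\|+\eta kY\le Cv[g].$$
∎
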